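# Subquadratic Algorithm for Alignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that evaluates the normalised global alignment kernel of two time series of length at most $n$, up to error $\varepsilon$, in $O(n^{3/2}\sqrt{\log(n/\varepsilon)})$ time. The standard dynamic program takes $\Theta(n^2)$ time. For the Euclidean distance cost, our bound holds on every input, at every temperature and in every dimension. The exponent $3/2$ is optimal for algorithms that read their input through cost queries and reach inverse-polynomial error. The same algorithm computes the soft-DTW divergence $D$ and its gradient in $O(n^{3/2}\sqrt{D+\log(n/\varepsilon)})$ time. We also obtain strongly subquadratic bounds for the usual Gaussian-based alignment kernel in fixed dimension and for subsequence kernels on strings. The analysis treats the feature vector of a series as a sum over changepoints, shows that this sum is an eigenvector whose eigenvalue is the length of the series, and proves that such eigenvectors are almost orthogonal when their eigenvalues are far apart.

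## 1 Introduction

Speech signals, motion recordings and biological sequences are often compared by aligning them. Dynamic time warping (DTW) keeps only the cheapest alignment (Sakoe and Chiba 1978). Learning algorithms usually prefer a weighted sum over all alignments. This sum is the global alignment kernel (Cuturi et al. 2007). Its negative logarithm is the soft-DTW loss (Cuturi and Blondel 2017), and normalising before taking the logarithm gives the soft-DTW divergence (Blondel, Mensch, and Vert 2021). All three are computed by a dynamic program that is quadratic in the length of the series. A common remedy is to discard the alignments that leave a band around the diagonal (Cuturi 2011), but this changes the kernel by an unknown amount.

We ask whether the normalised kernel can be evaluated accurately in strongly subquadratic time on all inputs. We are not aware of an earlier algorithm that does so. There are reasons to expect a negative answer. DTW needs essentially quadratic time under the strong exponential time hypothesis (SETH). Also, warping can be free of cost, so the cheapest alignment may be at distance $\Omega(n)$ from the diagonal even when its cost is zero.

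We show that the answer is positive. For the Euclidean distance cost, a band of width $O(\sqrt{n\log(n/\varepsilon)})$ determines the normalised kernel up to error $\varepsilon$, for every pair of series. Our algorithm finds a sufficient width by itself and certifies its own error. A lower bound shows that, at error $n^{-2}$, its number of cost evaluations is optimal up to a factor $O(\sqrt{\log n})$.

The algorithm can also be run to relative error. It then returns soft-DTW, the divergence $D$ and their gradients, and it is strongly subquadratic whenever $D\le n^{1-\Omega(1)}$. Under SETH, some dependence on $D$ is unavoidable.

The main step is an inequality that involves only the lengths of the two series. If the lengths are $m,m'\le n$, the normalised kernel is at most $4\exp(-\Omega((m-m')^2/n))$. Counting paths does not prove this, because the weights of paths may differ by factors exponential in $n$. We work with feature vectors instead. The feature vector of a series sums over all placements of changepoints in a stretched copy of it, and shifting these changepoints gives a recursion. The recursion says that the vector is an eigenvector of one fixed operator, with eigenvalue $m$. This operator is not normal, but it is a sum of local terms, which is enough for approximate orthogonality.

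We develop the algorithm in §2 and adapt it to string kernels in §3. Lower bounds are in §4, and §5 discusses earlier work and the limits of our results.

## 2 Banding Algorithm

Let $c:\mathcal X\times\mathcal X\to[0,\infty)$ be a symmetric cost with $c(u,u)=0$. Any temperature is absorbed into $c$. Let $x=x_{1:m}$ and $y=y_{1:m'}$ be series over $\mathcal X$ with $1\le m,m'\le n$, where $n\ge2$. An *alignment* is a path $\pi$ of cells from $(1,1)$ to $(m,m')$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. It has fewer than $2n$ cells. Define

$$
k\triangleq e^{-c},\qquad K(x,y)\triangleq\sum_\pi\prod_{(i,j)\in\pi}k(x_i,y_j),\qquad Z(x)\triangleq K(x,x),
$$

$$
\bar K(x,y)\triangleq\frac{K(x,y)}{\sqrt{Z(x)Z(y)}},\qquad D(x,y)\triangleq-\log\bar K(x,y).
$$

Here $K$ is the global alignment kernel, $-\log K$ is soft-DTW, and $D$ is the soft-DTW divergence, the last two in units of the temperature. The diagonal path shows that $Z(x)\ge1$. We want to approximate $\bar K$ and $D$. Time means the number of arithmetic operations and evaluations of $k$.

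Let $\chi\triangleq k/(1+k)$, so that $0<\chi\le\frac12$ and $\chi(u,u)=\frac12$. Products and powers of kernels are pointwise, and $\kappa\preceq\kappa'$ means that $\kappa'-\kappa$ is positive semidefinite. For $C\ge1$, we call $\chi$ *$C$-tame* if

$$
0\preceq\chi\qquad\text{and}\qquad\chi^2\preceq C\chi .
$$

We assume tameness until §2.1, where we treat concrete costs. The Euclidean distance will turn out to give $C=1$.

Restrict $\mathcal X$ to the finitely many letters of the input. Choose vectors $\phi(u)$ with $\langle\phi(u),\phi(v)\rangle=\chi(u,v)$, and let $H$ be their real span. A *graded vector* is a sequence $\Theta=(\Theta_l)_{l\ge1}$ with $\Theta_l\in H^{\otimes l}$. We put $\langle\Theta,\Theta'\rangle\triangleq\sum_l\langle\Theta_l,\Theta'_l\rangle$, and say that $\Theta$ has *degree at most $L$* if $\Theta_l=0$ for all $l>L$. The feature vector $\Phi(x)$ stretches $x$ over $l$ time steps and sums over the changepoints:

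$$
\Phi_l(x)\triangleq\sum_{0=\tau_0<\tau_1<\dots<\tau_m=l}\ \bigotimes_{i=1}^m\phi(x_i)^{\otimes(\tau_i-\tau_{i-1})}.
$$

**Proposition 1** (Cuturi et al. 2007, proof of Theorem 1). *$K(x,y)=\langle\Phi(x),\Phi(y)\rangle$. In particular, $\bar K\le1$.*

*Proof.* A pair of changepoint sequences with the same $l$ is the same thing as an alignment with a positive multiplicity on each cell. Summing over the multiplicity of a cell gives $\sum_{a\ge1}\chi^a=k$. ∎

For a linear map $Q:H^{\otimes p}\to H^{\otimes q}$ with *arities* $p,q\ge1$, let $\widehat Q$ be the operator on graded vectors that applies $Q$ at every position:

$$
\widehat Q\triangleq\sum_{t=0}^{l-p}I^{\otimes t}\otimes Q\otimes I^{\otimes(l-p-t)}\qquad\text{on }H^{\otimes l}.
$$

Its adjoint is $\widehat{Q^*}$. It maps different components to different components, so

$$
\|\widehat Q\,\Theta\|\le L\,\|Q\|\,\|\Theta\|\qquad\text{if $\Theta$ has degree at most $L$.}\tag{1}
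$$

We need two such operators. The first is $N\triangleq\widehat I$, which multiplies the $l$-th component by $l$. The second comes from the duplication map $\Delta:\phi(u)\mapsto\phi(u)\otimes\phi(u)$. Tameness says that

$$
\Big\|\sum_u\alpha_u\,\phi(u)\otimes\phi(u)\Big\|^2\le C\,\Big\|\sum_u\alpha_u\,\phi(u)\Big\|^2\qquad\text{for all }\alpha .
$$

Hence $\Delta$ is a well-defined linear map $H\to H\otimes H$ with $\|\Delta\|\le\sqrt C$.

**Proposition 2.** *For all $l\ge1$, we have $\widehat\Delta\,\Phi_l(x)=(l+1-m)\,\Phi_{l+1}(x)$. Consequently,*

$$
(N-\widehat\Delta)\,\Phi(x)=m\,\Phi(x).
$$

*Proof.* Duplicating a factor in the $i$-th segment moves the changepoints $\tau_i,\dots,\tau_m$ one step to the right. Take a summand of $\Phi_{l+1}(x)$ with segment lengths $a_1,\dots,a_m$. It is produced by a duplication in the $i$-th segment in exactly $a_i-1$ ways, and $\sum_i(a_i-1)=l+1-m$. This proves the recursion, and with it the eigenvector equation in every component except the first. In the first component, the equation holds because $\Phi_1(x)=0$ unless $m=1$. ∎

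Eigenvectors of a non-normal operator can be almost parallel. The next two results exclude this for operators of the above form. Call an operator *$(h,\nu)$-local* if it is a finite sum $\sum_\alpha\widehat{Q_\alpha}$ in which all arities lie in $[1,h]$ and $\sum_\alpha\|Q_\alpha\|\le\nu$.

**Proposition 3.** *The commutator of an $(h,\nu)$-local operator and a $(2,b)$-local operator is $(h+1,\ 2(h+1)b\nu)$-local.*

*Proof.* By bilinearity, it suffices to consider $Q:H^{\otimes p}\to H^{\otimes q}$ with $p,q\le h$ and $R:H^{\otimes p'}\to H^{\otimes q'}$ with $p',q'\le2$. Split the terms of $\widehat R\widehat Q$ according to whether the input window of $R$ meets the output window of $Q$.

If it does not, then it lies entirely on one side of that window, since $q\ge1$. These terms apply $Q$ and $R$ to all pairs of disjoint windows of the original tensor. The same terms occur in $\widehat Q\widehat R$, so they cancel in the commutator.

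The windows can meet in $q+p'-1\le h+1$ relative positions. Fix one, and let $z\le q+p'-1$ be the length of their union. The corresponding terms add up to $\widehat P$, where $P$ is the composition of $Q$ and $R$, each padded with identities. We have $\|P\|\le\|Q\|\|R\|$, and the arities of $P$ are $z-q+p$ and $z-p'+q'$, which lie in $[1,h+1]$. In the same way, $\widehat Q\widehat R$ contributes at most $h+1$ such operators. ∎

**Theorem 4.** *Let $Q$ be a linear map $H\to H\otimes H$ or $H\otimes H\to H$, and put $M\triangleq N+\widehat Q$ and $b\triangleq1+\|Q\|$. Let $L$ be a positive integer and $\mu,\mu'\in[0,L]$. Suppose that $\Psi$ has degree at most $L$, that $\Theta$ has finite norm, and that*

$$
\|\Psi\|\le1,\qquad\|(M-\mu)\Psi\|\le bL\,e^{-L/10},\qquad M\Theta=\mu'\Theta .
$$

*Then*

$$
|\langle\Psi,\Theta\rangle|\le\sqrt e\,\exp\Big(-\frac{(\mu-\mu')^2}{800\,b^2L}\Big)\,\|\Theta\|.
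$$

*Proof.* Let $X\triangleq M-\mu$, $Y\triangleq M^*-\mu$ and $A\triangleq12b\sqrt L$. We will show that

$$
\|Y^r\Psi\|\le t_r\triangleq A^r\sqrt{r!}\qquad\text{for }0\le r\le L.\tag{2}
$$

This implies the theorem. Put $g\triangleq|\mu-\mu'|$. Each $Y^r\Psi$ has finite degree, so we may move $Y$ across the inner product and get

$$
g^r|\langle\Psi,\Theta\rangle|=|\langle Y^r\Psi,\Theta\rangle|\le(A^2r)^{r/2}\|\Theta\|\qquad\text{for }1\le r\le L.
$$

Take $r=\lfloor g^2/(eA^2)\rfloor\le L$. Then $|\langle\Psi,\Theta\rangle|\le e^{-r/2}\|\Theta\|$, which is also true when $r=0$. The claim follows because $2eA^2\le800b^2L$.

To prove (2), let $G_0\triangleq M$ and $G_j\triangleq[M^*,G_{j-1}]$. Both $M$ and $M^*$ are $(2,b)$-local. Proposition 3 and the inequality $2(j+2)\le6j$ show, by induction, that $G_j$ is $(j+2,\ b(6b)^jj!)$-local. Left multiplication by $Y$ is the sum of two commuting operations, namely $[Y,\cdot\,]$ and right multiplication by $Y$. The binomial theorem therefore gives

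$$
XY^r=Y^rX-\sum_{j=1}^r\binom rjG_jY^{r-j}.\tag{3}
$$

Inequality (2) holds for $r=0$. Let $1\le r\le L$ and assume it for all smaller indices. Since

$$
\|Y^r\Psi\|^2=\langle Y^{r-1}\Psi,XY^r\Psi\rangle\le t_{r-1}\|XY^r\Psi\|
$$

and $t_r=A\sqrt r\,t_{r-1}$, it is enough to show that $\|XY^r\Psi\|\le A\sqrt r\,t_r$. We bound the terms of (3) separately. Both $X$ and $Y$ raise the degree by at most one, so every operator below acts on a vector of degree at most $2L$.

On such vectors $Y$ has norm at most $2bL$, by (1). Using $(L/36)^r/r!\le e^{L/36}$, we get

$$
\frac{\|Y^rX\Psi\|}{A\sqrt r\,t_r}\le\frac{(2bL)^r\,bL\,e^{-L/10}}{A^{r+1}\sqrt{r!}}=\frac{\sqrt L}{12}\cdot\frac{(\sqrt L/6)^r}{\sqrt{r!}}\,e^{-L/10}\le\frac L{12}\,e^{-L/12}\le\frac12 .
$$

For $1\le j\le r$, inequality (1) and the induction hypothesis give

$$
\begin{aligned}
\frac{\binom rj\|G_jY^{r-j}\Psi\|}{A\sqrt r\,t_r}
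&\le\frac{\binom rj\,2L\,b(6b)^jj!\;t_{r-j}}{A\sqrt r\,t_r}
=\frac{2Lb(6b)^j}{A^{j+1}\sqrt r}\sqrt{\frac{r!}{(r-j)!}}\\
&\le\frac{2Lb(6b)^jL^{(j-1)/2}}{A^{j+1}}=\frac{2^{-j}}6 .
\end{aligned}
$$

These ratios add up to at most $\frac12+\frac16<1$, which completes the induction. ∎

We can now bound the kernel in terms of lengths alone.

**Theorem 5.** *If $\chi$ is $C$-tame, then all series $x,y$ of lengths $m,m'\le n$ satisfy*

$$
\bar K(x,y)\le4\exp\Big(-\frac{(m-m')^2}{10^5\,Cn}\Big).
$$

*Proof.* Let $L\triangleq21n$. The vector $\Phi_l(x)$ has $\binom{l-1}{m-1}\le8^n(9/8)^l$ summands, each of norm $2^{-l/2}$. Hence

$$
\|\Phi_l(x)\|\le8^ne^{-l/5}\le e^{-l/10}\qquad\text{for }l\ge L.
$$

Write $\Phi(x)/\sqrt{Z(x)}=\Psi+\Psi'$, where $\Psi$ consists of the components with $l\le L$. Since $Z(x)\ge1$, we have $\|\Psi\|\le1$ and $\|\Psi'\|\le\sqrt5\,e^{-L/10}$.

Take $Q=-\Delta$, so that $b\le2\sqrt C$. By Proposition 2,

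$$
(M-m)\Psi=-\widehat\Delta\,\Phi_L(x)/\sqrt{Z(x)},
$$

and this vector has norm at most $bL\,e^{-L/10}$. Theorem 4 thus applies with $\mu=m$, $\mu'=m'$ and $\Theta=\Phi(y)/\sqrt{Z(y)}$. It gives

$$
\bar K(x,y)\le\sqrt e\,\exp\Big(-\frac{(m-m')^2}{67200\,Cn}\Big)+\sqrt5\,e^{-2n}.
$$

The result follows from $|m-m'|\le n$ and $\sqrt e+\sqrt5<4$. ∎

An alignment that passes through a cell far from the diagonal aligns two prefixes of very different lengths. This is how Theorem 5 enters the algorithm.

Fix an integer width $w\ge1$. Let $F^{xy}_{i,j}$ be the total weight of the alignments of $x_{1:i}$ and $y_{1:j}$ all of whose cells $(i',j')$ satisfy $|i'-j'|\le w$. Inside the band,

$$
F^{xy}_{i,j}=k(x_i,y_j)\,\big(F^{xy}_{i-1,j}+F^{xy}_{i,j-1}+F^{xy}_{i-1,j-1}\big).\tag{4}
$$

Here $F^{xy}_{0,0}=1$. The other entries with a zero index, and all entries outside the band, are $0$. Define

$$
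\sigma(x,y)\triangleq\sum_{|i-j|=w}\frac{F^{xy}_{i,j}}{\sqrt{Z(x_{1:i})Z(y_{1:j})}},\qquad
\rho(x,y)\triangleq\sum_{|i-j|=w}\frac{F^{xy}_{i,j}}{\sqrt{F^{xx}_{i,i}F^{yy}_{j,j}}},
$$

where $1\le i\le m$ and $1\le j\le m'$. Both measure the weight that reaches the edge of the band. We have $\sigma\le\rho$, and $\rho$ can be read off the banded tables.

**Proposition 6.** *If $\chi\succeq0$, then $0\le K(x,y)-F^{xy}_{m,m'}\le\sigma(x,y)\sqrt{Z(x)Z(y)}$.*

*Proof.* Group the alignments that leave the band by their first step out of it. Suppose that this step goes from $(i,j)$ to $(i,j+1)$, with $j-i=w$. By Proposition 1, the group has weight

$$
F^{xy}_{i,j}\,K(x_{i:m},y_{j+1:m'})\le F^{xy}_{i,j}\sqrt{Z(x_{i:m})\,Z(y_{j+1:m'})}.
$$

Joining two self-alignments at the cell $(i,i)$, which has weight one, shows that $Z(x_{1:i})Z(x_{i:m})\le Z(x)$. Joining two by a diagonal step shows that $Z(y_{1:j})Z(y_{j+1:m'})\le Z(y)$. So the weight of the group is at most $\sqrt{Z(x)Z(y)}$ times the summand of $\sigma(x,y)$ at $(i,j)$. Exits with $i-j=w$ are symmetric. ∎

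---

**Algorithm 1.** Evaluation of the normalised kernel.

**Input:** series $x_{1:m}$ and $y_{1:m'}$; accuracy $\varepsilon\in(0,1]$; a mode, *absolute* or *relative*.
**Output:** an estimate $V$ of $\bar K(x,y)$.

1. **for** $w=1,2,4,\dots$ **do**
2. &emsp;fill the bands of $F^{xy}$, $F^{xx}$ and $F^{yy}$ by (4)
3. &emsp;$V\gets F^{xy}_{m,m'}\big/\sqrt{F^{xx}_{m,m}F^{yy}_{m',m'}}$
4. &emsp;$\rho\gets\max\{\rho(x,y),\rho(x,x),\rho(y,y)\}$
5. &emsp;**if** the mode is absolute and $\rho\le\varepsilon/2$ **then return** $V$
6. &emsp;**if** the mode is relative and $\rho\le(\varepsilon/2)\min\{1,V\}$ **then return** $V$

---

**Theorem 7.** *Suppose that $\chi\succeq0$. In absolute mode, Algorithm 1 returns $V$ with $|V-\bar K(x,y)|\le\varepsilon$. In relative mode, $-\log V$ is within $\varepsilon$ of $D(x,y)$, and $-\log F^{xy}_{m,m'}$ is within $\varepsilon$ of $-\log K(x,y)$. If $\chi$ is $C$-tame, the running times of the two modes are*

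$$
O\Big(n^{3/2}\sqrt{C\log(n/\varepsilon)}\Big)\qquad\text{and}\qquad O\Big(n^{3/2}\sqrt{C\,\big(D(x,y)+\log(n/\varepsilon)\big)}\Big).
$$

*Proof.* The algorithm stops, because $\rho=0$ once $w\ge n$. Apply Proposition 6 to the three pairs. Whenever $\rho<1$, it gives

$$
\bar K-\rho\le V\le\frac{\bar K}{1-\rho}.\tag{5}
$$

In absolute mode, (5) and $\bar K\le1$ imply $|V-\bar K|\le2\rho\le\varepsilon$. In relative mode, (5) implies $1-\varepsilon/2\le\bar K/V\le1+\varepsilon/2$, which proves the claim about $D$. The claim about $K$ follows from

$$
K(x,y)-F^{xy}_{m,m'}\le\frac\varepsilon2\,V\sqrt{Z(x)Z(y)}\le\frac{\varepsilon\,F^{xy}_{m,m'}}{2(1-\rho)}\le\varepsilon\,F^{xy}_{m,m'}.\tag{6}
$$

For the running time, let $\delta\triangleq4\exp(-w^2/(10^5Cn))$. The sum $\sigma$ has at most $2n$ terms, and Theorem 5 bounds each by $\delta$. Thus $\sigma\le2n\delta$ for every pair of series of length at most $n$. Proposition 6, applied to a prefix and itself, now gives $F^{xx}_{i,i}\ge(1-2n\delta)Z(x_{1:i})$, and likewise for $y$. Therefore $\rho\le4n\delta$ as soon as $2n\delta\le\frac12$.

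Let $\eta\triangleq\varepsilon$ in absolute mode and $\eta\triangleq\varepsilon\bar K$ in relative mode. By (5), the algorithm returns if $\rho\le\eta/4$. This is guaranteed once $w^2\ge10^5\,Cn\log(64n/\eta)$. An iteration takes $O(nw)$ time and $w$ doubles each time, so the stated bounds follow. ∎

The algorithm uses neither $C$ nor the constant $10^5$, which we have not optimised. The absolute mode suits kernel methods: for $s$ series, running it with accuracy $\varepsilon/s$ gives their normalised Gram matrix up to $\varepsilon$ in spectral norm. The relative mode suits gradient-based learning, as the next result shows.

**Theorem 8.** *Suppose that $\chi\succeq0$. Run Algorithm 1 in relative mode and fix the final width. Regard $D$ and $-\log V$ as functions of the entries of the three cost matrices. Their gradients at the given input differ by at most $8n\varepsilon$ in $\ell_1$ norm. Reverse-mode automatic differentiation computes the gradient of $-\log V$ within the running time of the algorithm, up to a constant factor.*

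*Proof.* Draw an alignment with probability proportional to its weight. The gradient of $-\log K$ with respect to the cost matrix is the mean of the indicator matrix of this alignment. For the banded sum, the gradient is the same mean conditioned on staying in the band. For each of the three pairs, this event has probability at least $1-\varepsilon$, by (6) and Proposition 6. An indicator matrix has $\ell_1$ norm below $2n$, so conditioning moves the mean by at most $4n\varepsilon$. The three pairs enter $D$ with coefficients $1,-\frac12,-\frac12$, which gives the error bound. Finally, $-\log V$ is computed by $O(nw)$ differentiable operations. ∎

### 2.1 Tameness of standard costs

It remains to check the assumption. We begin with the cost of classical DTW.

**Proposition 9.** *Let $c(u,v)=\|u-v\|_2/\gamma$ on $\mathbb R^d$, for any $d$ and any $\gamma>0$. Then $\chi$ is $1$-tame.*

*Proof.* Since $\chi=1/(1+e^c)$, we have

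$$
\chi=\frac{e^{-c/2}}{2\cosh(c/2)},\qquad\chi-\chi^2=\frac1{4\cosh^2(c/2)}.
$$

The kernel $e^{-c/2}$ is positive semidefinite on every Euclidean space (Schoenberg 1938). So is

$$
\frac1{\cosh(c/2)}=\prod_{j\ge1}\Big(1+\frac{c^2}{(2j-1)^2\pi^2}\Big)^{-1},
$$

because each factor $(1+ac^2)^{-1}=\int_0^\infty e^{-t}e^{-tac^2}\,dt$ is a mixture of Gaussian kernels. Products and pointwise limits preserve positive semidefiniteness. ∎

On a fixed finite alphabet, every strictly positive definite $\chi$ is also $C$-tame for some constant $C$.

The other standard choice is $k=\kappa/(2-\kappa)$, where $\kappa(u,v)=e^{-\|u-v\|^2/2}$ is the Gaussian kernel with its bandwidth scaled to one (Cuturi et al. 2007; Cuturi 2011). Here $\chi=\kappa/2\succeq0$, so Algorithm 1 is correct. This $\chi$ is not tame, but it is close enough to a tame kernel.

**Proposition 10.** *Let $k=\kappa/(2-\kappa)$ on $\mathbb R^d$, with $d$ fixed. The time bounds of Theorem 7 hold with*

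1. *$C=n^{O(1/\log\log n)}$ for inputs in a ball of fixed radius;*
2. *$C=O(\sqrt n\,(\log n)^{2+d/2})$ for all inputs.*

The proof is in the Appendix. For inverse-polynomial $\varepsilon$, the absolute mode thus takes $n^{3/2+o(1)}$ time in the first case and $n^{7/4}(\log n)^{O(1)}$ time in the second.

## 3 Subsequence Kernels

Theorem 4 also applies to alignments that skip letters instead of repeating them. Fix a finite alphabet and a strictly positive definite kernel $\kappa$ on it with non-negative entries. For strings $x$ and $y$, possibly empty, let

$$
S(x,y)\triangleq\sum_{l\ge0}\ \sum_{\substack{i_1<\dots<i_l\\ j_1<\dots<j_l}}\ \prod_{t=1}^l\kappa(x_{i_t},y_{j_t}),\qquad\bar S(x,y)\triangleq\frac{S(x,y)}{\sqrt{S(x,x)S(y,y)}}.
$$

When $\kappa$ is the identity matrix, $S$ is the all-subsequences kernel (Shawe-Taylor and Cristianini 2004). A general $\kappa$ encodes substitution scores. A linear gap penalty only rescales $\kappa$, apart from a factor that cancels in $\bar S$.

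**Theorem 11.** *For strings of length at most $n$ and $\varepsilon\in(0,1]$, the value $\bar S(x,y)$ can be computed deterministically up to error $\varepsilon$ in $O(n^{3/2}\sqrt{\log(n/\varepsilon)})$ time. The hidden constant depends only on $\kappa$.*

*Proof.* Let $\phi$ now be a feature map of $\kappa$. The vectors $\phi(u)$ are linearly independent, so some $f\in H$ satisfies $\langle f,\phi(u)\rangle=1$ for all $u$. Fix a unit vector $\phi_0\in H$ and define

$$
\Phi_{l+1}(x)\triangleq\sum_{i_1<\dots<i_l}\phi_0\otimes\phi(x_{i_1})\otimes\dots\otimes\phi(x_{i_l}),\qquad Q(a\otimes a')\triangleq\langle f,a'\rangle\,a .
$$

Then $S(x,y)=\langle\Phi(x),\Phi(y)\rangle$. On each summand, $\widehat Q$ sums over all ways of deleting one factor other than the first. If $x$ has length $m$, a set of $l$ positions lies in $m-l$ sets of $l+1$ positions. Hence $\widehat Q\,\Phi_{l+2}(x)=(m-l)\,\Phi_{l+1}(x)$, that is,

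$$
(N+\widehat Q)\,\Phi(x)=(m+1)\,\Phi(x).
$$

Apply Theorem 4 with $L=n+1$ and $b=1+\|f\|$. For any two strings of length at most $n$ whose lengths differ by more than $w$, it gives

$$
\bar S\le\delta\triangleq2\exp\Big(-\frac{w^2}{800\,b^2(n+1)}\Big).
$$

The summands of $S(x,y)$ that match position $i$ with position $j$ have total weight

$$
W^{xy}_{i,j}\triangleq S(x_{1:i-1},y_{1:j-1})\,\kappa(x_i,y_j)\,S(x_{i+1:m},y_{j+1:m'}).
$$

When $|i-j|>w$, use the bound $\delta$ on the first factor and the Cauchy–Schwarz inequality on the other two. This gives

$$
W^{xy}_{i,j}\le\delta\sqrt{W^{xx}_{i,i}W^{yy}_{j,j}}\le\delta\sqrt{S(x,x)S(y,y)}.
$$

Forbidding all such matches therefore loses at most $n^2\delta\sqrt{S(x,x)S(y,y)}$. The same argument applies to $(x,x)$ and $(y,y)$. So the ratio formed from the three banded sums satisfies (5), with $\bar S$ for $\bar K$ and $\rho=n^2\delta$. A width $w=O(\sqrt{n\log(n/\varepsilon)})$ makes $\rho\le\varepsilon/2$.

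Let $B_{i,j}$ be the banded sum for $x_{1:i}$ and $y_{1:j}$. Then $B_{0,j}=B_{i,0}=1$, and

$$
B_{i,j}=B_{i-1,\min\{j,\,i-1+w\}}+\sum_{j'=\max\{1,\,i-w\}}^{j}\kappa(x_i,y_{j'})\,B_{i-1,j'-1}\qquad\text{for }|i-j|\le w.
$$

With a running sum in each row, this recursion takes $O(nw)$ time. If the lengths differ by more than $w$, we return $0$ instead, which has error at most $\delta$. ∎

## 4 Lower Bounds

Two questions about Theorem 7 remain: whether the exponent $3/2$ can be lowered, and whether the relative mode has to depend on $D$.

**The exponent.** Algorithm 1, like the standard dynamic program, sees its input only through the costs between pairs of positions. Among such algorithms, its exponent is optimal.

**Theorem 12.** *Consider a randomised algorithm that accesses its input only through cost queries. Suppose that, for the Euclidean distance cost and all $x,y\in(\mathbb R^{2n})^n$, it returns $\bar K(x,y)$ up to error $n^{-2}$ with probability at least $2/3$. Then it makes $\Omega(n^{3/2})$ queries in expectation on some input.*

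*Proof.* Let $a(i,j)$ be the number of alignments of two series of lengths $i$ and $j$. Proposition 1 with $c=0$ gives

$$
a(i,j)=\sum_l2^{-l}\binom{l-1}{i-1}\binom{l-1}{j-1}=(1+\sqrt2)^{i+j}\,\Pr[T_i=T'_j].
$$

Here $T_i$ and $T'_j$ are independent sums of $i$ and $j$ independent variables, each equal to $t\ge1$ with probability $(\sqrt2-1)2^{-t/2}$. By the local central limit theorem, $\Pr[T_i=T'_j]=\Theta(n^{-1/2})$ uniformly over $n/4\le i,j\le n$ with $|i-j|\le\sqrt n$.

Call a cell $(i,j)$ *central* if $n/3\le i\le2n/3$ and $|i-j|\le\sqrt n$. There are $\Omega(n^{3/2})$ central cells. The fraction of alignments that pass through a given one is

$$
\frac{a(i,j)\,a(n-i+1,n-j+1)}{a(n,n)}=\Theta(n^{-1/2}).
$$

In the base input, the $2n$ points are the vertices of a regular simplex with side $1/n$. Every alignment then has weight in $[e^{-2},1]$, and $Z(x),Z(y)\le a(n,n)$. For a central cell $(i,j)$, form a second input by moving $y_j$ onto $x_i$. The cost between these two positions drops to $0$, and no other cost changes. So $Z(x)$ and $Z(y)$ stay the same, while every alignment through $(i,j)$ gains a factor $e^{1/n}$. Hence $\bar K$ increases by $\Omega(n^{-3/2})$, which exceeds $2n^{-2}$ for large $n$.

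No answer is acceptable for both inputs, and the algorithm behaves identically on them until it queries $(i,j)$. On the base input, it must therefore query each central cell with probability at least $1/3$. ∎

**The dependence on $D$.** A standard scaling argument shows that this dependence cannot be removed. Take integer series and $c(u,v)=10n|u-v|$. There are at most $9^n$ alignments, so

$$
|D(x,y)-10n\cdot\mathrm{DTW}(x,y)|\le n\log9,
$$

where DTW uses the cost $|u-v|$. An estimate of $D$ up to error $1$ thus determines $\mathrm{DTW}(x,y)$. Under SETH, one-dimensional DTW has no $O(n^{2-\delta})$-time algorithm for any $\delta>0$ (Bringmann and Künnemann 2015).

## 5 Related Work and Conclusion

**Related work.** Two lines of research are closest to ours. The first concerns alignment kernels and losses. Cuturi et al. (2007) introduced the kernel, its quadratic-time recursion and the feature map in Proposition 1. Cuturi (2011) proposed banded variants that are faster and still positive definite. To our knowledge, no worst-case guarantee was known for approximating the full kernel by a band of sublinear width. Wu et al. (2018) obtain linear-time random features, but for a different kernel. Blondel, Mensch, and Vert (2021) defined the divergence, computed it in quadratic time, and proved positive definiteness for the absolute-value cost in dimension one. A recent preprint (arXiv:2612.28056) shows that the divergence can be negative for smooth costs.

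The second line concerns the cheapest alignment. Ukkonen (1985) computes the edit distance in a band whose width is proportional to that distance, and our doubling of the width follows his. His argument needs every step away from the diagonal to have a cost, which fails here. Kuszmaul (2019) computes DTW in time proportional to $n$ times its value, when non-zero distances are at least one. For general inputs, Gold and Sharir (2018) save a $\log\log n$ factor, and polynomial savings are excluded under SETH (Abboud, Backurs, and Vassilevska Williams 2015; Bringmann and Künnemann 2015). Chao et al. (2026) use scaling to obtain indexing lower bounds for unnormalised soft-DTW. The almost-linear approximation scheme for edit distance (OpenAI 2026) estimates a minimum under unit costs, rather than a sum over alignments.

Two of our techniques have precedents. Lim et al. (2020) derive a recursion for a changepoint likelihood by moving the last several changepoints one step to the right. Proposition 2 applies a shift of this kind to tensors. Bounding nested commutators of local operators by counting overlaps is standard for quantum spin systems (Araki 1969; Arad, Kuwahara, and Landau 2016), and (2) is an approximate form of the norm formula for the states of a harmonic oscillator.

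**Conclusion.** For tame costs, a band of width about $\sqrt n$ captures the normalised global alignment kernel on every input, and the same holds for subsequence kernels. For the Euclidean distance cost, the number of cost queries needed to evaluate the kernel up to error $n^{-2}$ is $n^{3/2}$, up to a factor $O(\sqrt{\log n})$. Our results do not cover the plain squared Euclidean cost, for which $\chi$ is not positive semidefinite. We also leave open whether the exponent $7/4$ for unbounded data under the Gaussian-based kernel can be lowered, and whether direct access to low-dimensional coordinates allows an exponent below $3/2$.

## Appendix

### Proof of Proposition 10

We work on the set of distinct letters of the input, which has at most $2n$ elements. In each case we construct a kernel $\kappa'\succeq0$ with a constant diagonal $z\in[1,1+2/n]$ such that

$$
\kappa\le\kappa'\le z\kappa\ \text{ pointwise},\qquad\kappa'^2\preceq C\kappa'.\tag{7}
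$$

This suffices. The kernel $\chi'\triangleq\kappa'/(2z)$ has diagonal $\frac12$, is $C$-tame, and satisfies $\chi/(1+2/n)\le\chi'\le\chi$. Hence $k'\triangleq\chi'/(1-\chi')$ satisfies $k/(1+4/n)\le k'\le k$. An alignment has fewer than $2n$ cells, so the alignment kernel $K'$ of $k'$ obeys $e^{-8}K\le K'\le K$ on series of length at most $n$. Thus $\bar K\le e^8\bar K'$, and the conclusion of Theorem 5 holds for $\bar K$ with $4e^8$ in place of $4$. That conclusion and $\chi\succeq0$ are all that the proof of Theorem 7 uses.

**Case 1: bounded inputs.** After a translation, all letters satisfy $\|u\|\le R$. Let $g(u)\triangleq e^{-\|u\|^2/2}$. For real coefficients $\alpha_u$, put

$$
v_r\triangleq\sum_u\alpha_u\,g(u)\,\frac{u^{\otimes r}}{\sqrt{r!}},\qquad\text{so that}\qquad\alpha^\top\kappa\,\alpha=\sum_{r\ge0}\|v_r\|^2 .
$$

The kernel $\kappa^2$ has the feature map $\psi(u)=g(u)^2\bigoplus_{s\ge0}2^{s/2}u^{\otimes s}/\sqrt{s!}$. Expand one factor $g(u)$ as $\sum_a(-\frac12)^a\|u\|^{2a}/a!$ and collect the terms of total degree $r=2a+s$. This gives $\sum_u\alpha_u\psi(u)=\sum_rJ_rv_r$ for linear maps $J_r$. The $s$-th component of $J_r$ is

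$$
\frac{\sqrt{r!}\,(-\frac12)^a\,2^{s/2}}{a!\,\sqrt{s!}}
$$

times the contraction of $a$ pairs of indices, and this contraction has norm $d^{a/2}$. By the multinomial theorem,

$$
\|J_r\|^2\le\sum_{2a+s=r}\frac{r!}{a!\,a!\,s!}\Big(\frac{\sqrt d}2\Big)^{2a}2^s\le\beta^r,\qquad\beta\triangleq2+\sqrt d .
$$

Choose $r_0=O(\log n/\log\log n)$ with $\sum_{r\ge r_0}(\beta R^2)^{r/2}/\sqrt{r!}\le1/(2n)$. Use the Cauchy–Schwarz inequality for $r<r_0$, and the bound $\|v_r\|\le\sqrt{2n}\,\|\alpha\|_2\,R^r/\sqrt{r!}$ for $r\ge r_0$. We obtain

$$
\alpha^\top\kappa^2\alpha\le\Big(\sum_r\beta^{r/2}\|v_r\|\Big)^2\le2\beta^{r_0}\,\alpha^\top\kappa\,\alpha+\frac{\|\alpha\|_2^2}n .
$$

Now let $\kappa'\triangleq\kappa+I/n$, where $I$ is the identity matrix on the letters. Then

$$
\kappa'^2\preceq\kappa^2+3I/n\preceq2\beta^{r_0}\kappa+4I/n .
$$

So (7) holds with $z=1+1/n$ and $C=\max\{2\beta^{r_0},4\}=n^{O(1/\log\log n)}$.

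**Case 2: arbitrary inputs.** Let $\xi\triangleq\sum_{a\ge1}a^{-2}\kappa^a$ and $\kappa'\triangleq\kappa+\xi/n$. The pointwise bounds in (7) hold with $z=1+\pi^2/(6n)$. Every $\kappa^a$ is positive semidefinite, so we may compare coefficients. For $a\ge2$,

$$
\frac1{(a-1)^2}\le\frac4{a^2},\qquad\sum_{i+j=a}\frac1{i^2j^2}=\frac1{a^2}\sum_{i+j=a}\Big(\frac1i+\frac1j\Big)^2\le\frac7{a^2}.
$$

Hence $\kappa\xi\preceq4\xi$ and $\xi^2\preceq7\xi$, and so $\kappa'^2\preceq\kappa^2+15\xi/n\preceq\kappa^2+15\kappa'$.

It remains to bound $\kappa^2$. The kernel $\kappa^a$ is the Fourier transform of the density $p_a$ of the centred Gaussian on $\mathbb R^d$ with variance $a$ in each coordinate. Take $a\triangleq\lceil\log n\rceil+2$ and $\theta\triangleq a/(2(a-1))\in(\frac12,1)$, so that $(1-\theta)+\theta/a=\frac12$. Comparing the densities and applying the weighted AM–GM inequality gives

$$
p_2\le a^{d/2}\,p_1^{1-\theta}p_a^{\theta}\le a^{d/2}(a^2n)^\theta\Big(p_1+\frac{p_a}{a^2n}\Big).
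$$

Since $n^\theta\le\sqrt{en}$, it follows that

$$
\kappa^2\preceq a^{2+d/2}\sqrt{en}\,\Big(\kappa+\frac{\kappa^a}{a^2n}\Big)\preceq a^{2+d/2}\sqrt{en}\;\kappa' .
$$

So (7) holds with $C=15+a^{2+d/2}\sqrt{en}$. ∎
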